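# How the Quantum Query Complexity of Euclidean (k, z)-Clustering Grows with z

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,z)$-clustering, $k$ centers are chosen to minimize the sum of $z$-th powers of the distances from $n$ points in $\mathbb R^d$. The quantum coreset algorithm of Xue, Chen, Li and Jiang solves this problem with about $\sqrt n$ queries, times a factor that is at least exponential in $z$. We determine how far this factor can be reduced. For fixed $k\ge2$, a fixed approximation ratio above 1 and large $z$, the best factor valid for all $n$ and $d$ is
$$\exp\Big(\Theta\big(z^{\frac{2k-2}{2k-1}}(\log z)^{\frac1{2k-1}}\big)\Big),$$
up to $\operatorname{polylog} n$. Our algorithm attains this query bound for every $n$, with no guarantee on processing time. Our lower bound matches it from the point where the bound becomes sublinear up to $n=2^z$. If $k$ may grow, a factor exponential in $z$ is necessary. We also show that $(1+\varepsilon)$-approximate Euclidean $k$-center has quantum query complexity $\min\{n,\sqrt n\,k^{\Theta(k/\varepsilon)}\}$, up to a constant factor, for $k\ge2$, small $\varepsilon$, large $n\ge 8k^2$ and unrestricted dimension.

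## 1 Introduction

Given a data set $D$ of $n$ points in $\mathbb R^d$, the $(k,z)$-clustering problem asks for a set $C$ of $k$ centers minimizing
$$\operatorname{cost}(C):=\sum_{x\in D}\operatorname{dist}(x,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. As $z$ grows, the problem approaches $k$-center, whose objective is $\max_{x\in D}\operatorname{dist}(x,C)$.

Xue et al. (2023) gave a quantum algorithm that builds an $\varepsilon$-coreset for this problem, for $\varepsilon<2^{-O(z)}$, with
$$\tilde O\big(2^{O(z)}\sqrt{nkd}\,\max(\varepsilon^{-1},\varepsilon^{-z/2})\big)$$
queries to the data. Clustering the coreset then gives a near-optimal solution. They proved that the factor $\sqrt{nk}$ is necessary, but none of their lower bounds grows with $z$.

**Large powers.** This upper bound exceeds $n$ once $z$ is a large multiple of $\log n$. In particular it says nothing about $k$-center, for which Xue et al. ask whether an $\tilde O(\sqrt{nk})$ coreset construction exists. In high dimension, coresets must have size exponential in $z$ (Huang and Vishnoi, 2020). However, an algorithm that only wants good centers need not build a coreset. We therefore ask what the power $z$ costs an arbitrary quantum algorithm.

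**Contributions.** For fixed $k$, the answer is governed by
$$t_k(z):=z^{\frac{2k-2}{2k-1}}(\ln z)^{\frac1{2k-1}} .$$
For $k=2,3,4,\dots$, the exponents of $z$ are $2/3,\,4/5,\,6/7,\dots$.

**Theorem 1.1** (Summary of Theorems 3.1 and 4.1). *Fix $k\ge2$ and an approximation ratio greater than 1, and let $z$ be sufficiently large. For all $n$ and $d$, an approximate solution to $(k,z)$-clustering can be found with $\sqrt n\,2^{O(t_k(z))}\operatorname{polylog} n$ quantum queries. For $2^{t_k(z)}\le n\le 2^z$ and $d\ge\ln^2 n$, the quantum query complexity is $\sqrt n\,2^{\Theta(t_k(z))}$.*

The two theorems also locate the end of the quantum speedup. Keep $k$ and the ratio fixed, let $d\ge \ln^2 n$, and put
$$z^*=(\ln n)^{1+\frac1{2k-2}}\big/(\ln\ln n)^{\frac1{2k-2}} .$$
For large $z=o(z^*)$, $n^{1/2+o(1)}$ queries suffice. For $z=\omega(z^*)$, $n^{1-o(1)}$ queries are necessary.

For $k$-center, we show that the classical branching algorithm, run with quantum maximum finding, is optimal up to the constant in its exponent. In particular, some constant ratio above 1 requires $\Omega(n)$ queries with $k,d=O(\log n)$. So no method, with or without coresets, attains $\tilde O(\sqrt{nk})\operatorname{poly}(d/\varepsilon)$ queries.

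Xue et al. also speculate that the different output formats differ intrinsically in complexity. We obtain such a gap for growing $z$. At $z=3\log_2 n$, with $k\ge2$ and $\varepsilon\le 1/2$ fixed, a coreset needs $\Omega(n)$ queries while centers need only $n^{1/2+o(1)}$.

*Table 1. Quantum query bounds in unrestricted dimension, for large $n$ and $z$.*

| Reference | Problem | Conditions | Queries |
|---|---|---|---|
| Theorem 3.1 | $(k,z)$-clustering, fixed ratio | fixed $k\ge2$ | $\sqrt n\,2^{O(t_k(z))}\operatorname{polylog} n$ |
| Theorem 4.1 | same | fixed $k\ge2$ and $\nu>0$; $n\le2^z$ | at least $\min\{n^{1-\nu},\sqrt n\,2^{\Omega(t_k(z))}\}$ |
| Corollary 4.3 | same | suitable $k,z=\Theta(\log n)$ | $\Omega(n)$ |
| Theorem 4.2 | $k$-center, ratio $1+\varepsilon$ | $k\ge2$; small $\varepsilon$; $n\ge8k^2$ | $\Theta(\min\{n,\sqrt n\,k^{\Theta(k/\varepsilon)}\})$ |
| Proposition 4.4 | $\frac12$-coreset | $z\ge3\log_2n$ | $\Omega(n)$ |

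**Techniques.** For the lower bounds we build a point set that is expensive to cluster, but becomes cheap when any one of $N$ special points is deleted. Detecting a deletion takes $\Omega(\sqrt{nN})$ queries.

To make $N$ large, we force two centers to share a family of simplices, so that the displacement of the second center encodes a string of length $m$. This displacement has length only about $m^{-1/2}$, which limits how strongly a data point can react to it. Each further center reads the string from its predecessor, block by block, and is forced to repeat it with a displacement $\sqrt g$ times longer. With $m=g^{k-1}$, every reading works once $z\gtrsim g^{k-1/2}\log g$. This gives $\log N=\Theta(m\log g)=\Theta(t_k(z))$.

The algorithm meets the same ladder of scales. It guesses the optimal centers with the help of sampled points, and locates each successive center less precisely than the last. The difficulty is that a small error in one center can hide the useful points of another cluster. We show that whenever this happens, a pair of samples reveals a comparable part of that error. The total cost of guessing can then be amortized by Cauchy–Schwarz. Once all centers are roughly located, importance sampling finishes the job.

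**Related work.** The closest work is Xue et al. (2023). Other quantum results on clustering include those of Jaiswal (2023), Cornelissen et al. (2023) and Chen et al. (2025), all for $z=2$. Classically, Hu et al. (2026) determine the optimal coreset size up to logarithmic factors for each fixed $z$, and Blank et al. (2026) prove conditional time lower bounds for Euclidean $k$-center. Our lower bounds are unconditional and concern access to the data.

Several ingredients come from earlier work. Finding a badly served point and guessing its cluster is due to Bădoiu, Har-Peled and Indyk (2002), and Abbasi et al. (2023) developed a sampling version for general norm objectives. Our $k$-center upper bound is the former algorithm with the analysis of Bădoiu and Clarkson (2003). The refinement step uses sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011) and, like Huang and Vishnoi (2020), terminal embeddings. The deletion argument is a variant of the surjectivity lower bound of Beame and Machmouchi (2012). Proposition 4.4 uses the standard farthest-point example (see Agarwal and Sharathkumar, 2010).

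**Open questions.**

- What is the exact factor when $n$ is much larger than $2^z$? For $k\ge3$ we place it between $2^{\Omega(t_{k-1}(z))}$ and $2^{O(t_k(z))}$.
- Which ratios for $k$-center can be achieved with $\sqrt n\operatorname{poly}(k,d,\log n)$ queries? Our lower bound covers only constants very close to 1.

## 2 Preliminaries

### 2.1 Notations

A data set is a list $D=(x_1,\dots,x_n)$, with repetitions allowed. A solution is a tuple $C=(c_1,\dots,c_k)$ of points of $\mathbb R^d$. We write $\mathrm{OPT}$ for the least cost, and call $C$ *$K$-approximate* if $\operatorname{cost}(C)\le K\cdot\mathrm{OPT}$. We put $F(C)=\operatorname{cost}(C)^{1/z}$ and
$$\theta=(\ln z/z)^{1/(2k-1)},\qquad t=t_k(z)=z\theta=\theta^{-(2k-2)}\ln z .$$
For $z\ge3$, both $\theta^k$ and $\theta^{2k-2}$ are at least $1/z$, and $\operatorname{poly}(z)=2^{O(t)}$.

### 2.2 Quantum Subroutines

The data are accessed through the oracle $O_D\colon|i\rangle|0\rangle\mapsto|i\rangle|x_i\rangle$ and its inverse. We count only these queries. Algorithms must succeed with probability at least $2/3$.

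**Lemma 2.1.** *Let $w_1,\dots,w_n\ge0$, where $w_i$ is a known function of $(i,x_i)$, and let $0<\beta<1/2$. With error at most $\beta$, a quantum algorithm can:*

1. *find a largest $w_i$ with $O(\sqrt n\log(1/\beta))$ queries (Dürr and Høyer, 1996);*
2. *sample $i$ with probability proportional to $w_i$, or report that $w=0$, with $O(\sqrt n\log(1/\beta))$ queries, the error being in total variation (Hamoudi, 2022);*
3. *estimate $\sum_iw_i$ to relative error $\gamma$ with $O(\sqrt n\log(1/\beta)/\gamma)$ queries (Li et al., 2019);*
4. *list the $m$ indices with $w_i\ne0$ in a known set of $n'$ indices, with $O(\sqrt{n'(m+1)}\log(n/\beta))$ queries (by repeating the search of Grover, 1996).*

## 3 Clustering Algorithm

In this section and in Appendices A and B, hidden constants depend on $k$ and $\varepsilon$, and $z$ is sufficiently large in terms of them.

**Theorem 3.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1]$. For all sufficiently large $z$ and all $n\ge 2$ and $d$, a quantum algorithm finds a $(1+\varepsilon)$-approximate solution to $(k,z)$-clustering with $\sqrt n\,2^{O(t_k(z))}\operatorname{polylog} n$ queries to $O_D$.*

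The algorithm runs independent trials. A trial starts by choosing a set $A$ of $k$ data points. The first is uniform, and each later one is drawn with probability proportional to the $z$-th power of its distance from the earlier ones. Arthur and Vassilvitskii (2007, Theorem 5.1) prove that
$$\mathbb E\operatorname{cost}(A)\le4^z(\ln k+2)\,\mathrm{OPT}.$$
If the cost reaches zero, the trial returns $A$. Otherwise it estimates $\operatorname{cost}(A)$ and rescales the data so that this cost lies in $[1/2,1]$. These steps take $O(\sqrt n)$ queries. By Markov's inequality, with probability at least $1/3$,
$$6^{-z}\le\mathrm{OPT}\le\operatorname{cost}(A)\le1. \tag{1}$$
The trial then locates the centers roughly (Section 3.1) and refines them (Section 3.2).

### 3.1 Localization

For a solution $C$, let $\mathcal N(C)$ be the set of solutions $C'$ with $\|c_i'-c_i\|\le\theta$ for all $i$. Call $C$ *localized* if $\mathcal N(C)$ contains a solution of cost at most $(1+\varepsilon/4)\mathrm{OPT}$.

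**Lemma 3.2.** *Assume (1). Algorithm 1 makes $\sqrt n\operatorname{poly}(z)$ queries and returns a localized solution with probability at least $2^{-O(t)}$.*

The following notation refers to the current solution $C$. For $P\subseteq D$, let $p_P$ be the distribution on $P$ proportional to $\operatorname{dist}(x,C)^z$. The *shell* $P_s$ is $\{x\in D:s\le\operatorname{dist}(x,C)<2s\}$. To *move $c$ by $\eta$ toward $x$* is to add $\eta(x-c)/\|x-c\|$ to $c$. Undefined operations are skipped.

> **Algorithm 1: Localization**
>
> 1. Choose each $c_i$ independently and uniformly from $A$. Set $\iota=1$.
> 2. For at most $z^7$ rounds, do one of the following.
>    - With probability $1-z^{-6}$, perform a *gradient round*. Draw $\lceil z^5\rceil$ points from $p_D$, and add $z^{-4}$ times the average of $\psi(x)$ to $c_\iota$. Here $\psi(x)=(x-c_\iota)/\|x-c_\iota\|^2$ if $\|x-c_\iota\|\ge1/(3z)$, and $\psi(x)=0$ otherwise.
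>    - Otherwise execute a uniformly random instruction from this list.
>      - **Stop**: leave the loop.
>      - **Select**$(i)$: set $\iota=i$.
>      - **Copy**$(i,j)$: set $c_j=c_i$.
>      - **Step**$(j,\eta)$: draw $x\sim p_D$ and move $c_j$ by $\eta$ toward $x$.
>      - **Pair**$(s,i,j,b,\eta,\eta')$: draw $y_1,y_2\sim p_{P_s}$ independently. Move $c_j$ by $\eta$ toward $y_1$, and $c_i$ by $\eta'$ toward $y_b$.
> 3. Return $C$.
>
> The parameters range over $i,j\in[k]$, $b\in\{1,2\}$, $\eta,\eta'\in z^{-2}\mathbb Z\cap[-3,3]$, and powers of two $s\in[1/(6z),2]$.

The proof of Lemma 3.2 is in Appendix A.

### 3.2 Refinement

**Lemma 3.3.** *Assume (1), and let $C$ be localized. With probability $\Omega(1/z)$, Algorithm 2 ends within $\sqrt n\,2^{O(t)}\operatorname{polylog} n$ queries and returns a solution of cost at most $(1+\varepsilon/4)^2\mathrm{OPT}$.*

> **Algorithm 2: Refinement**
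>
> 1. Choose a uniformly random power of two $W\in[6^{-z}/2,1]$.
> 2. Let $a(x)$ be the point of $A$ nearest to $x$, and let $n_a$ count the data points with $a(x)=a$. Compute estimates $\tilde n_a\in[n_a/2,n_a]$.
> 3. Call $x$ *far* if $\operatorname{dist}(x,C)\ge1/200$, and *near* otherwise. Define
> $$\sigma_x=\begin{cases}(\operatorname{dist}(x,C)+\theta)^z/W,&x\text{ far},\\ \min\{0.06^z,\ 14^z(\operatorname{dist}(x,A)^z+1/\tilde n_{a(x)})\},&x\text{ near}.\end{cases}$$
> 4. Keep each data point independently with probability $\pi_x=\min\{1,\Lambda\sigma_x\}$, with weight $1/\pi_x$. Here $\Lambda$ is a large constant times $z^4\log^2(nz)$.
> 5. Return a solution in $\mathcal N(C)$ of least weighted cost on the kept points.

The sample may contain $2^{\Theta(z)}$ near points. They are nevertheless cheap to collect, because only a tiny fraction of the indices has to be searched for them. Appendix B gives the implementation and proves Lemma 3.3.

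*Proof of Theorem 3.1.* Abort any trial that exceeds the query bounds of the two lemmas. A trial returns a solution of cost at most $(1+\varepsilon/4)^2\mathrm{OPT}$ with probability at least $2^{-O(t)}$. Among $2^{O(t)}$ trials, one does so with probability at least $0.9$. Estimate the cost of every returned solution to relative error $\varepsilon/10$, with total failure probability $0.1$, and output the best. Its cost is at most $(1+\varepsilon/4)^3\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 4 Lower Bound

Our main lower bound shows that the exponent in Theorem 3.1 is optimal, including its logarithmic factor.

**Theorem 4.1** (Quantum Lower Bound for $(k,z)$-Clustering). *Fix $k\ge2$, $K>1$ and $\nu\in(0,1/2)$. There is $c>0$ such that the following holds for all sufficiently large $n$ and $z$ with $n\le2^z$. Finding a $K$-approximate solution, or estimating $\mathrm{OPT}$ within a factor $K$, requires at least*
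$$\min\{n^{1-\nu},\ \sqrt n\,2^{c\,t_k(z)}\}$$
*quantum queries, already in dimension at most $\ln^2n$. For $k\ge3$, the condition $n\le2^z$ can be dropped if $t_k$ is replaced by $t_{k-1}$.*

In the next theorem all constants are absolute, so $k$ may grow.

**Theorem 4.2** (Quantum Query Complexity of $k$-Center). *There are $\varepsilon_0,c,c'>0$ such that the following holds for $k\ge2$, $0<\varepsilon\le\varepsilon_0$ and sufficiently large $n\ge8k^2$. Finding a $(1+\varepsilon)$-approximate solution to Euclidean $k$-center requires $\Omega(\min\{n,\sqrt n\,k^{ck/\varepsilon}\})$ quantum queries, already in dimension $O(\varepsilon^{-2}\log n)$. In every dimension, $\min\{n,\sqrt n\,k^{c'k/\varepsilon}\}$ queries suffice.*

**Corollary 4.3.** *For every fixed $K>1$, $K$-approximate $(k,z)$-clustering requires $\Omega(n)$ quantum queries for suitable $k,z,d=\Theta(\log n)$. Hence no bound of the form $2^{o(z)}\sqrt n\operatorname{poly}(k,d,\log n)$ holds for all $k$.*

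**Proposition 4.4.** *Let $n$ be large and $z\ge3\log_2n$. Computing a $\frac12$-coreset, meaning a weighted set that preserves the cost of every set of at most $k$ centers to relative error $\frac12$, requires $\Omega(n)$ quantum queries in dimension $O(\log n)$.*

The proofs are in Appendix C.

## A Further Proof Details for Localization

This appendix proves Lemma 3.2. Algorithm 1 draws $\operatorname{poly}(z)$ samples. We draw each with error $e^{-z^2}$, which takes $\sqrt n\operatorname{poly}(z)$ queries in all. The total error is negligible next to $2^{-O(t)}$, so we treat the samples as exact.

Fix an optimal solution $C^*$ and its partition of $D$ into clusters. The clusters are nonempty because $\mathrm{OPT}>0$. Put $\Delta_i=\|c_i-c_i^*\|$. By (1), every data point is within distance 1 of both $C^*$ and $A$. So with probability at least $k^{-k}$, initially $\Delta_i\le2$ for all $i$. We assume this.

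In each round we designate some outcomes as *favorable*. If their conditional probability is at least $e^{-\chi}$, we say the round has *charge* $\chi$. If the charges sum to $O(t)$ along every favorable history, then backward induction shows that all rounds are favorable with probability at least $e^{-O(t)}$.

There are $\operatorname{poly}(z)$ instructions, so requiring a particular one adds $O(\log z)$ to the charge. This remains true when the required $i,j,b,\eta,\eta'$ depend on the sampled points, since these parameters do not affect the sampling. Favorable outcomes will never increase any $\Delta_i$.

### A.1 Moving a Center

For $x\ne c_i$, let $h_i(x)=\langle c_i^*-c_i,\,x-c_i\rangle/\|x-c_i\|$. Then
$$\|x-c_i^*\|^2=\|x-c_i\|^2-2h_i(x)\|x-c_i\|+\Delta_i^2. \tag{2}$$
The *best move* toward $x$ uses the allowed $\eta$ nearest to $h_i(x)$. The new error $\Delta_i'$ satisfies $\Delta_i'\le\Delta_i$ and
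$$\Delta_i'^2\le\Delta_i^2-h_i(x)^2+z^{-4}. \tag{3}$$
Call a point $x$ of cluster $j$ *useful* if $\|x-c_j^*\|^2\le\|x-c_j\|^2+\Delta_j^2/2$.

**Lemma A.1.** *Let $x$ be a useful point of cluster $j$. Suppose that $\Delta_j\ge\theta^{k-1}$ and $\|x-c_j^*\|\le r$, where $z^{-2}\le r\le6$. Then the best move of $c_j$ toward $x$ increases $\Delta_j^{-2}$ by at least $1/(288r^2)$.*

*Proof.* Suppose first that $\Delta_j\le2r$. Then $\|x-c_j\|\le3r$, and (2) gives $h_j(x)\ge\Delta_j^2/(12r)\ge1/(72z)$. By (3),
$$\Delta_j'^2\le\Delta_j^2-h_j(x)^2/2\le\Delta_j^2\big(1-\Delta_j^2/(288r^2)\big).$$
Taking reciprocals proves the claim.

Now suppose that $\Delta_j>2r$. The line of motion contains $x$, so $\Delta_j'^2\le r^2+z^{-4}\le2r^2$. The increase is at least $1/(4r^2)$. ∎

Say that *stage $\ell$* is reached if some $\ell$ indices $i$ have $\Delta_i\le\theta^{k+1-\ell}$. At stage $k$ the solution is localized. Whenever the solution is localized, the favorable outcome is Stop. Below we assume that it is not.

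### A.2 Reaching Stage 1 or Stage 2

Until one of these stages is reached, all $\Delta_i$ exceed $\theta^k\ge1/z$, and the set $J=\{j:\Delta_j>\theta^{k-1}\}$ omits at most one index. Let $G$ be the set of useful points in the clusters indexed by $J$.

**Case $p_D(G)\ge z^{-3}$.** The favorable outcome is a Step that draws a point of $G$ and makes the best move of that point's center. The charge is $O(\log z)$. By Lemma A.1 with $r=1$, there are $O(\theta^{-(2k-2)})$ such rounds. Their total charge is $O(t)$.

**Case $p_D(G)<z^{-3}$.** Let $x$ be a point of a cluster $j\in J$ that is not useful. Since $\|x-c_j^*\|\le1$,
$$\operatorname{dist}(x,C)^z\le(1-\theta^{2k-2}/2)^{z/2}\|x-c_j^*\|^z\le z^{-1/(4\theta)}\operatorname{dist}(x,C^*)^z .$$
Hence the clusters in $J$ have total $p_D$-mass at most $2z^{-3}$. So exactly one index $i$ lies outside $J$, and it stays the same for the rest of this part. If $\iota\ne i$, we require Select$(i)$, which happens at most once. Otherwise we require a gradient round, analyzed as follows.

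A point of cluster $i$ with $\|x-c_i\|<1/(3z)$ has $\operatorname{dist}(x,C^*)\ge2\operatorname{dist}(x,C)$. Such points have mass at most $2^{-z}$. Put $Y(x)=\langle\psi(x),c_i^*-c_i\rangle$, so that $|Y|\le6z$. Outside a set of mass $3z^{-3}$, Cauchy–Schwarz gives
$$Y(x)\ge1-\frac{\|x-c_i^*\|}{\|x-c_i\|}\ge1-\frac{\operatorname{dist}(x,C^*)}{\operatorname{dist}(x,C)} .$$
By Jensen's inequality, the last ratio has mean at most $(\mathrm{OPT}/\operatorname{cost}(C))^{1/z}$ under $p_D$. As $C$ is not localized, $\operatorname{cost}(C)>(1+\varepsilon/4)\mathrm{OPT}$. Therefore
$$\mathbb EY\ge1-(1+\varepsilon/4)^{-1/z}-21z^{-2}\ge\varepsilon/(20z).$$

Call the gradient round favorable if the sample average of $Y$ is at least $\varepsilon/(40z)$. By Hoeffding's inequality this fails with probability $e^{-\Omega(z)}$, so the charge is $O(z^{-6})$. Since $\|\psi\|\le3z$, a favorable round decreases $\Delta_i^2$ by at least
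$$\varepsilon z^{-5}/20-9z^{-6}\ge z^{-6}.$$
There are at most $4z^6$ such rounds, and their total charge is $O(1)$.

### A.3 From One Stage to the Next

Suppose stage $\ell<k$ is reached, with index set $I$. Put $\delta=\theta^{k+1-\ell}$ and $\delta'=\delta/\theta\ge\theta^{k-1}$. Stage $\ell+1$ is reached once some $j\notin I$ has $\Delta_j\le\delta'$. If some $j\notin I$ has $\operatorname{dist}(c_j^*,C)\le\delta'$, one Copy achieves this. So assume that no such $j$ exists.

**Choosing a shell.** Let $H$ have centers $c_i^*$ for $i\in I$ and $c_j$ for $j\notin I$. Then $H\in\mathcal N(C)$, so $\operatorname{cost}(H)>(1+\varepsilon/4)\mathrm{OPT}$. Also $|\operatorname{dist}(x,H)-\operatorname{dist}(x,C)|\le\delta$ for all $x$. The set
$$B=\{x\in D:\operatorname{dist}(x,H)>\operatorname{dist}(x,C^*)\}$$
carries at least an $\varepsilon/5$ fraction of $\operatorname{cost}(H)$. Each $x\in B$ is a useful point of some cluster $j\notin I$, and
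$$\delta'<\|x-c_j^*\|+\operatorname{dist}(x,C)\le2\operatorname{dist}(x,C)+\delta .$$
Thus $\delta'/3\le\operatorname{dist}(x,C)\le3$ on $B$, so $B$ meets only $O(\log z)$ shells. We can therefore choose $s\in[\delta'/6,2]$ such that $B\cap P_s$ carries at least a $1/z$ fraction of $\operatorname{cost}(H)$.

**Choosing the samples.** Write $p=p_{P_s}$, and for $x\in P_s$ put
$$L(x)=z\ln\frac{\operatorname{dist}(x,H)}{\operatorname{dist}(x,C)} .$$
Since $\delta\le s/2$, we have $|L|\le z$, so $\lfloor L\rfloor$ takes at most $3z$ values. The choice of $s$ gives $\mathbb E_p[e^L\mathbf 1_B]\ge\mathbb E_p[e^L]/z$. By pigeonhole, there are integers $a',a$ with
$$p(\lfloor L\rfloor=a')\ge\frac1{3z},\qquad p(B\cap\{\lfloor L\rfloor=a\})\ge\frac{e^{-a-1}\,\mathbb E_p[e^L]}{3z^2}\ge\frac{e^{a'-a-1}}{9z^3}.$$

The favorable outcome is a Pair on this shell with $y_1\in B$, $\lfloor L(y_1)\rfloor=a$ and $\lfloor L(y_2)\rfloor=a'$, and with the following parameters:

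- $j$ is the cluster of $y_1$;
- $b$ maximizes $|L(y_b)|$;
- $i\in I$ maximizes $\big|\|y_b-c_i^*\|-\|y_b-c_i\|\big|$;
- both moves are best moves.

Its charge is $a-a'+O(\log z)\le2|L(y_b)|+O(\log z)$.

Write $h=h_i(y_b)$. From (2) and $\|y_b-c_i\|\ge s$ we get
$$|\operatorname{dist}(y_b,H)-\operatorname{dist}(y_b,C)|\le\big|\|y_b-c_i^*\|-\|y_b-c_i\|\big|\le2|h|+\delta^2/s .$$
Both distances on the left are at least $s/2$. So the charge is at most
$$8z|h|/s+4z\delta^2/s^2+O(\log z). \tag{4}$$

**Summing the charges.** The sums below run over the Pair rounds of this stage. Lemma A.1 with $r=3s$ shows that each round raises some $\Delta_j^{-2}$, $j\notin I$, by $\Omega(s^{-2})$. These quantities stay below $\delta'^{-2}$ until the last round, and that round has $s^{-2}\le36\delta'^{-2}$. Hence
$$\sum s^{-2}=O(\delta'^{-2}).$$
Since $s\le2$, there are $O(\delta'^{-2})$ rounds. Telescoping (3) over the centers in $I$ gives
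$$\sum h^2\le k\delta^2+O(z^{-4}\delta'^{-2})=O(\delta^2).$$
By Cauchy–Schwarz, $\sum|h|/s=O(\delta/\delta')=O(\theta)$. So the charges (4) sum to
$$O\big(z\theta+z\theta^2+\theta^{-(2k-2)}\log z\big)=O(t).$$

There are fewer than $k$ such stages. Every favorable history therefore stops at a localized solution within $z^7$ rounds, with total charge $O(t)$. This proves Lemma 3.2. ∎

## B Further Proof Details for Refinement

This appendix proves Lemma 3.3. With probability $\Omega(1/z)$, we have $W\le\mathrm{OPT}<2W$ and the estimates $\tilde n_a$ are correct. Assume this. Fix $H\in\mathcal N(C)$ with $\operatorname{cost}(H)\le(1+\varepsilon/4)\mathrm{OPT}$.

**The scores dominate.** We claim that
$$\operatorname{dist}(x,C')^z\le\sigma_x\operatorname{cost}(C')\qquad\text{for all }x\in D,\ C'\in\mathcal N(C). \tag{5}$$
For far points this follows from $W\le\operatorname{cost}(C')$. For near points, $\operatorname{dist}(x,C')\le1/100$ and $F(C')\ge1/6$, which gives the first term of the minimum.

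For the second term, let $a=a(x)$. Minkowski's inequality over the points assigned to $a$ gives
$$n_a^{1/z}\operatorname{dist}(a,C')\le F(A)+F(C')\le7F(C').$$
Hence $\operatorname{dist}(x,C')/F(C')\le6\operatorname{dist}(x,A)+7n_a^{-1/z}$, and (5) follows.

**Complexity.** The near scores sum to at most $(2k+1)14^z$. A far point has $\operatorname{dist}(x,H)\ge1/400$, so
$$\operatorname{dist}(x,C)+\theta\le(1+800\theta)\operatorname{dist}(x,H).$$
Thus the far scores sum to at most $3e^{800t}$.

To draw the sample, choose independent uniform numbers $U_1,\dots,U_n\in[0,1]$ without making any queries, and keep $x_i$ if $U_i\le\pi_{x_i}$. Find the kept far points by applying Lemma 2.1(4) to all indices. Find the kept near points by applying it only to the indices with $U_i\le0.06^z\Lambda$.

By Markov's inequality, the following all hold with probability at least $0.96$:

- $O(\Lambda e^{800t})$ far points are kept;
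- $O(14^z\Lambda)$ near points are kept;
- the second search ranges over $O(0.06^z\Lambda n)$ indices;
- the total weight is at most $100n$.

The first search then takes $\sqrt n\,2^{O(t)}\operatorname{polylog} n$ queries. The second takes $O(\Lambda\sqrt n\log n)$, because $14\cdot0.06<1$.

**Correctness.** We use the theorem of Narayanan and Nelson (2019). For finite $S\subset\mathbb R^d$ and $\gamma\in(0,1)$, it gives a map $f\colon\mathbb R^d\to\mathbb R^m$, with $m=O(\gamma^{-2}\log|S|)$, such that
$$\|x-y\|\le\|f(x)-f(y)\|\le(1+\gamma)\|x-y\|\qquad(x\in S,\ y\in\mathbb R^d).$$
Apply it, in the analysis only, with $S=D\cup C$ and $\gamma=z^{-2}$.

For $C'\in\mathcal N(C)$, the point $f(c_i')$ lies in the unit ball around $f(c_i)$. Split each of these balls into $(O(n/\gamma))^m$ parts of diameter at most $\gamma/n$. Classify the solutions in $\mathcal N(C)$ by the parts containing the images of their centers, and choose one representative per class. There are $\exp(O(z^4\log^2(nz)))$ representatives.

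Let $\widehat{\operatorname{cost}}$ be the weighted cost of the sample. By (5) and the Chernoff bound, for a fixed solution in $\mathcal N(C)$ it has relative error above $\varepsilon/20$ with probability $e^{-\Omega(\Lambda)}$. So with probability at least $0.99$, no representative has such an error.

Any two solutions $C',C''$ in one class satisfy
$$\operatorname{dist}(x,C')\le(1+\gamma)\operatorname{dist}(x,C'')+\gamma/n\qquad(x\in D).$$
Minkowski's inequality gives $F(C')\le(1+\gamma)F(C'')+100\gamma$, and the same for $\hat F=\widehat{\operatorname{cost}}^{1/z}$. Both $F$ and $\hat F$ are at least $1/7$ at a representative. So within a class they vary by a factor $1+O(z^{-2})$, and their $z$-th powers vary by a factor $1+O(1/z)$.

Thus $\widehat{\operatorname{cost}}$ has relative error at most $\varepsilon/10$ on all of $\mathcal N(C)$. Its minimizer has cost at most
$$\frac{1+\varepsilon/10}{1-\varepsilon/10}\operatorname{cost}(H)\le(1+\varepsilon/4)^2\,\mathrm{OPT}.\qquad∎$$

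## C Proofs of Quantum Lower Bounds

### C.1 Auxiliary Lemmas

Let $X$ be a finite set with $N$ designated *removable* points, and let $o\notin X$ be a *filler* point. A list of length $n$ is *complete* if it contains each point of $X$ once and $o$ in all other positions. It is *deficient* if it arises from a complete list by replacing one removable point with $o$.

**Lemma C.1.** *If $n\ge2|X|$, distinguishing complete from deficient lists requires $\Omega(\sqrt{nN})$ quantum queries.*

*Proof.* Relate a complete list to a deficient one if they differ in one position. A complete list has $N$ neighbors, and a deficient list has at least $n/2$. For any list and position, at most one neighbor differs from the list there. For such a relation, the adversary bound of Ambainis (2002) is the square root of the product of the two degrees. ∎

In our applications there is a radius $R$ with two properties. On a deficient list, every approximate solution covers the data within distance $R$. On a complete list, no solution does. A solver followed by maximum finding therefore distinguishes the two cases. Once $N$ exceeds an absolute constant, the solver itself needs $\Omega(\sqrt{nN})$ queries.

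The next lemma turns disjunctions of linear inequalities into points. Fix a Euclidean space $V$ and numbers $\delta_1,\dots,\delta_k\in(0,1/100]$, and put $\xi=\min_i\delta_i^2$. A *clause* consists of:

- a vector $y\in V$ with $\|y\|\le1$;
- thresholds $b_1,\dots,b_k\in[-1/50,1/50]$, all but at most two of which equal $b^*=\max_ib_i$.

It represents the statement "$\langle y,v_i\rangle\ge b_i$ for some $i$" about vectors $v_1,\dots,v_k\in V$. We call $\langle y,v_i\rangle-b_i$ the *margin* of index $i$.

**Lemma C.2.** *In $\mathbb R^{k+1}\oplus V$ there are base points $o_1,\dots,o_k$, a set of $k(k+2)$ anchor points, and a point for each clause, with the following properties.*

*(a) If $\|v_i\|\le\delta_i$ for all $i$, the centers $o_i+v_i$ cover the anchors within distance 1. If index $i$ has margin $\mu$ in a clause, the point of that clause has squared distance at most $1+\delta_i^2-\mu$ from $o_i+v_i$.*

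*(b) Suppose $k$ balls of radius $\sqrt{1+\xi}$ cover the anchors. Then there are $v_i\in V$ with $\|v_i\|\le\sqrt2\,\delta_i$ such that every clause whose point is covered has an index $i$ of margin at least $-4\delta_i^2$.*

We say that such an index *accepts* the clause. By the norm bound, an index with threshold $1/50$ never accepts.

*Proof.* Let $f_0,\dots,f_k$ be an orthonormal basis of $\mathbb R^{k+1}$. Put $o_i=0.8f_i$ and $r_i=\sqrt{1-\delta_i^2}$. The anchors of index $i$ are the points $o_i+r_iu$ with
$$u\in U_i:=\{f_i,f_0,-f_0\}\cup\{-f_j:j\in[k],\,j\ne i\}.$$
The point of a clause is $x=y/2+\sum_{j=0}^kp_jf_j$. Here $p_j=(b^*-b_j)/1.6$ for $j\ge1$, and $p_0>0$ is chosen so that $\|x\|^2=0.36+b^*$. At most two of $p_1,\dots,p_k$ are nonzero, and each is at most $0.025$. So $p_0$ exists and is at most $0.62$. By construction $\|x-o_i\|^2=1+b_i$, and expanding squares gives (a).

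For (b), take $l\ne i$. The anchor $(0.8+r_l)f_l$ has squared distance at least
$$(0.8+r_l)^2+0.64+r_i^2>4(1+\xi)$$
from every anchor of index $i$. So the $k$ anchors $(0.8+r_l)f_l$ lie in distinct balls, and all anchors of index $i$ lie in the $i$-th of these balls.

Write the center of that ball as $o_i+w$. Then
$$\|w\|^2-2r_i\langle w,u\rangle\le2\delta_i^2\qquad(u\in U_i).$$
Taking $u=\pm f_0$ gives $\|w\|^2\le2\delta_i^2$. Moreover $\langle w,-u\rangle\le\delta_i^2/r_i$ for every $u\in U_i$.

Let $v_i$ be the projection of $w$ onto $V$. The vector $x-o_i-y/2$ is a nonnegative combination of the vectors $-u$, $u\in U_i$, with coefficients summing to at most $1.47\le1.5r_i$. If the ball contains $x$, then
$$1+\delta_i^2\ge\|x-o_i-w\|^2\ge1+b_i-\langle y,v_i\rangle-3\delta_i^2.\qquad∎$$

### C.2 Proof of Theorem 4.1

**Parameters.** Put $\lambda=\nu^2/(2000k)$ and $\kappa_\ell=1-5\ell\lambda$. For an integer $g$, put $m=g^{k-1}$ and $q=\lceil g^{1/8}\rceil$. Take the largest $g$ with
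$$z\ge16k\lambda^{-2}g^{k-1/2}\ln g\qquad\text{and}\qquad n\ge4q^m. \tag{6}$$
Since $n$ and $z$ are large, so is $g$.

For $\ell\in[k]$, split $[m]$ into $M_\ell=g^{k-\ell}$ consecutive *level-$\ell$ blocks* of length $g^{\ell-1}$. Set
$$\delta_1=\frac1{10(q-1)\sqrt m},\qquad\delta_{\ell+1}=\frac{\lambda}{4\sqrt{M_\ell}}\quad(1\le\ell<k).$$
These numbers are increasing, so $\xi=\delta_1^2$. By (6), $z\delta_1^2\ge g^{1/4}$.

**Vectors.** For each $j\in[m]$, let $e_{j,1},\dots,e_{j,q}$ be unit vectors forming a regular simplex centered at the origin. They sum to zero and have pairwise inner products $-1/(q-1)$. Different $j$ use orthogonal subspaces of $V=\mathbb R^{m(q-1)}$.

For a block $B$ and a string $\alpha\in[q]^B$, define the unit vector
$$u_\alpha=|B|^{-1/2}\sum_{j\in B}e_{j,\alpha_j}.$$
Choose greedily a code $\Gamma\subseteq[q]^m$ of minimum distance at least $\nu m$ and size $N\ge q^{(1-\nu)m}2^{-m}$. Distinct codewords $\gamma,\gamma'$ have $\langle u_\gamma,u_{\gamma'}\rangle\le1-\nu$. Call $\alpha\in[q]^m$ *remote* if $\langle u_\alpha,u_\gamma\rangle\le\kappa_k$ for all $\gamma\in\Gamma$.

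**Clauses.** A clause at level $\ell$ is indexed by a string $\alpha$ on a level-$\ell$ block, and has vector $y=(-1)^{\ell+1}u_\alpha$. The clauses are listed below. All thresholds not shown equal $1/50$.

| Level | Strings | $b_\ell$ | $b_{\ell+1}$ |
|---|---|---|---|
| $\ell=1$ | all | $5\delta_1^2$ | $(\kappa_1-\lambda)\delta_2/\sqrt{M_1}$ |
| $1<\ell<k$ | all | $-(\kappa_\ell+\lambda)\delta_\ell/\sqrt{M_\ell}$ | $(\kappa_\ell-\lambda)\delta_{\ell+1}/\sqrt{M_\ell}$ |
| $\ell=k$ | remote strings | $-(\kappa_k+\lambda)\delta_k$ | none |
| $\ell=k$ | codewords | $-(1-\nu/2)\delta_k$ | none |

Let $X$ consist of the anchors and the clause points. The points of the codewords are removable, and the filler is $o_1$. For large $g$ we have $|X|\le2q^m\le n/2$, and the dimension is $k+1+m(q-1)\le\ln^2n$.

**Lemma C.3.** *No $k$ balls of radius $\sqrt{1+\delta_1^2}$ cover $X$.*

*Proof.* Suppose they do. Take $v_1,\dots,v_k$ from Lemma C.2(b) and put $w_\ell=(-1)^\ell v_\ell/\delta_\ell$. Each simplex sums to zero, so there is $\beta\in[q]^m$ with $\langle e_{j,\beta_j},v_1\rangle\le0$ for all $j$.

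We show by induction that index $\ell$ accepts no level-$\ell$ clause $\beta|_B$ from the first three rows of the table. For $\ell=1$, the margin is at most $-5\delta_1^2$, as required.

Suppose the claim holds at level $\ell-1$. Then every level-$(\ell-1)$ clause $\beta|_{B'}$ must be accepted by index $\ell$. Since $4\delta_\ell=\lambda/\sqrt{M_{\ell-1}}$, this means
$$\langle u_{\beta|_{B'}},w_\ell\rangle\ge(\kappa_{\ell-1}-2\lambda)/\sqrt{M_{\ell-1}} .$$
Sum over the $g$ sub-blocks of a level-$\ell$ block $B$ and divide by $\sqrt g$. We obtain
$$\langle u_{\beta|_B},w_\ell\rangle\ge(\kappa_\ell+3\lambda)/\sqrt{M_\ell}. \tag{7}$$
Acceptance by index $\ell$ would require the left side to be at most
$$(\kappa_\ell+\lambda)/\sqrt{M_\ell}+4\delta_\ell\le(\kappa_\ell+2\lambda)/\sqrt{M_\ell}.$$
This completes the induction.

At level $k$ no other index can accept, so $\beta$ is not remote. Hence some codeword $\gamma$ has $\|u_\beta-u_\gamma\|^2\le2(1-\kappa_k)=\nu^2/200$. From (7) and $\|w_k\|\le\sqrt2$,
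$$\langle u_\gamma,w_k\rangle\ge\kappa_k-\nu/10>1-\nu/2+4\delta_k .$$
So no index accepts the clause of $\gamma$, a contradiction. ∎

**Lemma C.4.** *If $n\le2^z$, every deficient list has $\mathrm{OPT}\le(k+2)^2$.*

*Proof.* Let $\gamma$ be the missing codeword. Use the centers $o_\ell+v_\ell$ with $v_\ell=(-1)^\ell\delta_\ell u_\gamma$. For a level-$\ell$ clause $\alpha$ on a block $B$, put $\rho=\langle u_\alpha,u_{\gamma|_B}\rangle$. Then
$$\langle y,v_\ell\rangle=-\rho\,\delta_\ell/\sqrt{M_\ell},\qquad\langle y,v_{\ell+1}\rangle=\rho\,\delta_{\ell+1}/\sqrt{M_\ell}\quad(\ell<k).$$
We bound the cost of each level using Lemma C.2(a).

At level 1 there are two cases. If $\rho=-1/(q-1)$, index 1 has margin $5\delta_1^2$. If $\rho=1$, index 2 has margin at least $4\delta_2^2$. In both cases the squared distance is at most $1-3\delta_1^2$. So level 1 costs at most $mq\,e^{-z\delta_1^2}\le1$.

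At a level $\ell\ge2$ there are three cases.

- If $\alpha$ is a codeword other than $\gamma$, index $k$ has margin at least $\nu\delta_k/2\ge\lambda\delta_k=4\sqrt g\,\delta_k^2$.
- For any other clause with $\rho\le\kappa_\ell$, which includes every remote string, index $\ell$ has margin at least $\lambda\delta_\ell/\sqrt{M_\ell}=4\sqrt g\,\delta_\ell^2$.
- If $\ell<k$ and $\rho>\kappa_\ell$, index $\ell+1$ has margin at least $4\delta_{\ell+1}^2$, where $\delta_{\ell+1}^2=g\delta_\ell^2$.

In all three cases the squared distance is at most $1-3\sqrt g\,\delta_\ell^2$. By (6), each of these points costs at most
$$\exp(-z\sqrt g\,\delta_\ell^2)=\exp(-z\lambda^2g^{\ell-k-1/2}/16)\le g^{-kg^{\ell-1}} .$$
Level $\ell$ has at most $M_\ell\,q^{g^{\ell-1}}\le g^{kg^{\ell-1}}$ points, so it costs at most 1.

The anchors cost at most $k(k+2)$, and the fillers at most $n\delta_1^z\le1$. The total is at most $k(k+2)+k+1\le(k+2)^2$. ∎

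*Proof of Theorem 4.1.* A point at distance more than $R=\sqrt{1+\delta_1^2}$ from the centers costs at least $\exp(g^{1/4}/4)>K^2(k+2)^2$. By Lemmas C.1, C.3 and C.4, both tasks therefore need $\Omega(\sqrt{nN})$ queries. Here $\ln N\ge(1-\nu-o(1))\,m\ln q$.

If $g+1$ violates the first condition in (6), then $g=\Omega((z/\ln z)^{2/(2k-1)})$, and so $m\ln q=\Omega(t_k(z))$. If it violates the second, then $m\ln q\ge(1-o(1))\ln n$, and so $\sqrt{nN}\ge n^{1-\nu/2-o(1)}$. This proves the first assertion.

The condition $n\le2^z$ was used only to bound the cost of the fillers. For $k\ge3$, use the construction for $k-1$ centers and place the filler far from $X$. In a deficient list, the spare center serves all fillers at no cost. In a complete list, a ball of radius $R$ that contains the filler contains no point of $X$. This proves the second assertion. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.3

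**The tree.** Let $T\ge3$ be an integer. Set every $\delta_i$ equal to $\delta=1/(450\sqrt T)$, and put $\mu=150\delta^2$.

Consider the following tree. The root has no label. A node $\sigma$ has two children $(\sigma,i,+)$ and $(\sigma,i,-)$ for every $i\in[k]$ other than its own label. These two children are *twins* and have label $i$. A node is a leaf as soon as some label occurs $T$ times on its path from the root.

Concatenate $T-1$ permutations of $[k]$ that each begin with 1, and choose signs arbitrarily. Every such sequence is a path from the root. So the tree has at least $(2^k(k-1)!)^{T-1}\ge k^{k(T-1)/2}$ nodes.

While more than $n/4$ nodes remain, delete all children of some node whose children are all leaves. As $n\ge8k^2$, the root keeps its children, and at least $\min\{n/8,k^{k(T-1)/2}\}$ nodes remain. At least half of them are leaves.

**Clauses.** Take orthonormal vectors $e_{\rm root}$ and $e_{\sigma,i}$. Each node has a clause, with vector
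$$y_{\rm root}=e_{\rm root},\qquad y_{(\sigma,i,\pm)}=-\tfrac18y_\sigma\pm\tfrac12e_{\sigma,i}.$$
At the root, all thresholds are $\mu/2$. A node with label $i$ has $b_i=-\mu/32$. Its other thresholds are $\mu/2$ if it is internal and $1/50$ if it is a leaf.

Let $X$ consist of the anchors and the clause points, so $|X|\le n/2$. The points of the leaves are removable, and the filler is $o_1$.

**Lemma C.5.** *No $k$ balls of radius $\sqrt{1+\delta^2}$ cover $X$. Every deficient list is covered by $k$ unit balls.*

*Proof.* Suppose $X$ is covered, and take $v_1,\dots,v_k$ from Lemma C.2(b). Some index accepts the root. Suppose that a node $\sigma$ is accepted by an index $i$ other than its label. Then $\sigma$ is internal, and $\langle y_\sigma,v_i\rangle\ge\mu/2-4\delta^2=71\delta^2$. One of the twins $\tau=(\sigma,i,\pm)$ therefore has
$$\langle y_\tau,v_i\rangle\le-71\delta^2/8<-\mu/32-4\delta^2 .$$
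So $\tau$ must also be accepted by an index other than its label. This produces an infinite path, a contradiction.

For the second claim, let $\sigma_0,\dots,\sigma_L$ be the path to the missing leaf, with labels $i_1,\dots,i_L$. Write $\phi_i(\sigma)=\langle y_\sigma,v_i\rangle$. Choose $v_i$ in the span of $e_{\rm root}$ and the vectors $e_{\sigma_{l-1},i_l}$ so that
$$\phi_i(\sigma_l)=\mu\,[i_{l+1}=i]-\tfrac\mu4\,[i_l=i]\qquad(0\le l\le L).$$
Here brackets denote indicators, and those involving undefined labels are zero. The coordinates of $v_i$ are $\phi_i(\sigma_0)$ and $\pm2(\phi_i(\sigma_l)+\phi_i(\sigma_{l-1})/8)$. Each label occurs at most $T$ times on the path, so
$$\|v_i\|\le\tfrac94\,\mu\sqrt{17T/16}\le3\mu\sqrt T=\delta .$$

At $\sigma_l$ with $l<L$, index $i_{l+1}$ has margin $\mu/2$. The twin $\sigma_l'$ of $\sigma_l$ satisfies
$$\phi_i(\sigma_l')=-\tfrac14\phi_i(\sigma_{l-1})-\phi_i(\sigma_l)=\tfrac\mu{16}[i_{l-1}=i]-\mu\,[i_{l+1}=i],$$
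which is zero for its own label $i=i_l$.

At every other node $\tau$ off the path, each $\phi_i$ equals $-1/8$ times its value at the parent. Take $i$ to be the label of $\tau$. The value at the parent is:

- zero, if the parent lies on the path;
- at most $\mu/16$, if the parent is some $\sigma_l'$;
- at most $\mu/8$ in absolute value otherwise.

So at every node off the path, its label has margin at least $\mu/32-\mu/64\ge\delta^2$. By Lemma C.2(a), the unit balls around the points $o_i+v_i$ cover the anchors and all remaining clause points. They also cover the filler. ∎

*Proof of Theorem 4.2.* For the lower bound, apply the Johnson–Lindenstrauss lemma (1984) to $X\cup\{o_1\}$. It maps this set into dimension $O(\delta^{-4}\log n)$ and preserves distances within a factor $1\pm\delta^2/10$.

The squared radius of the smallest ball enclosing a finite set equals
$$\max_p\ \tfrac12\sum_{x,x'}p_xp_{x'}\|x-x'\|^2,$$
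where $p$ ranges over probability vectors. So the radii of all subsets are preserved within the same factor. By Lemma C.5, there is then an $r>0$ such that deficient lists have optimal radius at most $r$, and complete lists have optimal radius greater than $(1+\delta^2/4)r$.

Choose $T=\lfloor10^{-6}/\varepsilon\rfloor$, so that $\delta^2/4>\varepsilon$. Lemma C.1, with $N\ge\frac12\min\{n/8,k^{k(T-1)/2}\}$, gives the lower bound.

For the upper bound, $n$ queries always suffice. We also run the branching algorithm of Bădoiu, Har-Peled and Indyk (2002). A search node consists of sets $S_1,\dots,S_k$, initially empty, and its solution consists of the centers of their smallest enclosing balls. Find a data point farthest from this solution by Lemma 2.1(1), and branch on which set receives it.

We recall the analysis of Bădoiu and Clarkson (2003). Let $r^*$ be the optimal radius, and follow the branch that agrees with an optimal clustering. If $r^*=0$, depth $k$ suffices. Otherwise put $R=(1+\varepsilon)r^*$, and suppose that each added point is farther than $R$ from the current centers. Let $r_s$ be the radius of one set when it has $s$ points. The next addition moves its center by some $h$ with $r_{s+1}^2\ge r_s^2+h^2$ and $h\ge R-r_{s+1}$.

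Thus $u_s=1-r_s/R$ satisfies $u_{s+1}\le u_s-u_s^2/2$, which gives $u_s\le2/(s+1)$. Since $r_s\le r^*$, we also have $u_s\ge\varepsilon/2$. So $s<4/\varepsilon$, and some search node of depth $O(k/\varepsilon)$ is $(1+\varepsilon)$-approximate. Exploring all nodes to this depth and returning the best takes $\sqrt n\,k^{O(k/\varepsilon)}$ queries. ∎

*Proof of Corollary 4.3.* Use the same instance with $T=3$ and $k=\lceil\log_2n\rceil$. Then $\delta$ is a constant, $N=\Omega(n)$, and we may take $d=\Theta(\log n)$. Choose $z=\Theta(\log n)$ with $(1+\delta^2/4)^z>Kn$. A deficient list has $\mathrm{OPT}\le nr^z$, so every $K$-approximate solution covers it within distance $(1+\delta^2/4)r$. No solution covers a complete list within that distance. Lemma C.1 gives the bound. ∎

### C.4 Proof of Proposition 4.4

Take unit vectors $u_1,\dots,u_n$ in dimension $O(\log n)$ with pairwise inner products at most $1/8$. Random sign vectors, suitably normalized, have this property. For $b\in\{0,1\}^n$, let $x_i=b_iu_i$.

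The single center $-u_i$ has cost at least $2^z$ if $b_i=1$, and at most $n(3/2)^z<2^z/3$ if $b_i=0$. A $\frac12$-coreset therefore determines $b$, and in particular its parity. Computing the parity requires $\Omega(n)$ quantum queries (Beals et al., 2001). ∎
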